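# Sharp Robustness Bounds for Matérn Kernel Ridge Regression on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic error bounds for kernel ridge regression (KRR) multiply the noise level by a Lebesgue constant, whose size on a bounded input domain has remained unknown. We determine its worst-case growth for Matérn kernels of integer Sobolev order $k$, quasi-uniform inputs in $\mathbb R^n$, and outputs in a Hilbert space. Interpolation is included. The constant stays bounded on every Lipschitz domain in dimensions two and three, and on every $C^1$ domain in higher dimensions. On Lipschitz domains with $n\ge4$ it is $O(h^{-(n-3)/2})$, where $h$ is the resolution of the estimator. This exponent is sharp, even among convex domains. Consequently, with unlimited data and the best ridge parameter, noise of size $\bar\delta$ can cause an error of nearly $\bar\delta^{(2k-n)/(2k-3)}$, although the nearest-neighbor rule attains $\bar\delta$.

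## I. Introduction

Learning-based control needs models whose errors can be bounded without a statistical description of the noise. For KRR, such bounds were derived for scalar outputs in [1], [2], and Wang and Jones [3] recently extended them to outputs in a Hilbert space. Each contains a noise amplification factor, which in the scalar case is the $\ell^1$ norm of the weights applied to the measurements. Its maximum over the input domain is the Lebesgue constant $\Lambda$. A population version of $\Lambda$ governs misspecification in kernel bandits [4].

However, these bounds do not tell whether KRR is robust. If $\Lambda$ stays bounded as data accumulate, KRR can be tuned to reach the noise level. If $\Lambda$ grows, no sharper analysis can help, because the worst-case error is at least $\bar\delta\Lambda$. The optimal bounds of [5] retune the regression at each test point, so they do not answer the question for a single fitted model.

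The size of $\Lambda$ is a long-standing question in kernel approximation. For interpolation at $m$ quasi-uniform points, De Marchi and Schaback [6] proved $\Lambda=O(\sqrt m)$, and their experiments suggested a bound independent of $m$. Such a bound holds on compact manifolds without boundary [7] and on infinite lattices [8]. On bounded domains, localized bases have been obtained by adding centers outside the domain [9]. For the usual estimator on a general bounded domain, we know of no improvement on [6] and of no counterexample to boundedness.

In this work, we answer the question for Matérn kernels of integer Sobolev order. Let $h$ be the resolution defined in (2), which is of order $m^{-1/n}$ for interpolation. Theorems 1 and 2 give the following.

| Input domain | Lebesgue constant |
|---|---|
| $C^1$, any $n\ge2$ | $O(1)$ |
| Lipschitz, $n=2,3$ | $O(1)$ |
| Lipschitz, $n\ge4$ | $O(h^{-(n-3)/2})$, with sharp exponent |

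The growth is a boundary effect. Noise near the boundary creates a large field outside the domain, and this field re-enters at a sharp vertex. Pipher and Verchota [10] found the same critical dimension for the polyharmonic maximum principle, and our use of thin cones follows that theory [10], [11]. Other borrowed techniques are credited where they appear.

## II. Preliminaries and Problem Formulation

### A. Notation

Fix integers $n\ge2$ and $k>n/2$, and put $\nu=k-n/2$. We write $B(z,R)$ for an open ball, $B_R=B(0,R)$, and $U^h$ for the open $h$-neighborhood of $U$. The tensor of derivatives of order $j$ is $D^jv$, the $L^p(U)$ norm is $\|\cdot\|_{p,U}$, and

$$N_{R,U}(v)=\sum_{j=0}^kR^{2(j-k)}\|D^jv\|_{2,U}^2 .$$

A *cutoff at scale $R$* is a smooth function $\chi$ with $0\le\chi\le1$ and $|D^j\chi|\le C_jR^{-j}$. A *bump of radius $R$ at $z$* is such a cutoff, supported in $B(z,R)$, with $\chi(z)=1$. *Polyharmonic* means $\Delta^kv=0$. Constants $C,c>0$ never depend on the dataset, the ridge parameter, or the output space.

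We use standard Sobolev space theory, the analytic Fredholm theorem, and elliptic regularity. In particular, polyharmonic functions are analytic, and solutions with zero Dirichlet data are smooth up to a smooth boundary, with the usual local estimates [12].

### B. Matérn Vector-Valued RKHS

Let $L=(1-\Delta)^k$, let $G$ be its decaying fundamental solution, and put $G_z=G(\cdot-z)$. Then $G(x-z)$ is the Matérn kernel of smoothness $\nu$. Its reproducing kernel Hilbert space (RKHS) is $H=H^k(\mathbb R^n)$, with

$$\|v\|_H^2=\sum_{j=0}^k\binom kj\|D^jv\|_{2,\mathbb R^n}^2.$$

A bump of radius $R\le1$ has norm at most $CR^{-\nu}$. The formula $G(z)=c|z|^\nu K_\nu(|z|)$ gives

$$|D^{2k}G(z)|\le C|z|^{-n},\qquad z\ne0. \tag{1}$$

Let $\mathcal Y\neq\{0\}$ be a real separable Hilbert space, and let $\mathcal H$ be the RKHS of the operator-valued kernel $G(x-z)I_{\mathcal Y}$.

### C. Problem Formulation

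The input space $\Omega$ is the closure of a bounded Lipschitz domain. We observe $y_i=f(x_i)+\delta_i$ at inputs $X=\{x_1,\dots,x_m\}\subset\Omega$. The fill distance is $h_X=\max_{x\in\Omega}\operatorname{dist}(x,X)$.

**Assumption 1.** $\|f\|_{\mathcal H}\le\Gamma$, and $\|\delta_i\|_{\mathcal Y}\le\bar\delta$ for all $i$.

**Assumption 2.** For a fixed $\varrho\ge1$, distinct inputs are at least $h_X/\varrho$ apart.

Both assumptions hold throughout, and constants may depend on $n,k,\Omega,\varrho$. For $\lambda\ge0$, the KRR model is

$$s^*(x)=\sum_iu_i(x)y_i,\qquad u(x)=(G_{XX}+\lambda I)^{-1}G_{Xx},$$

where $G_{XX}=[G(x_i-x_j)]$ and $G_{Xx}=[G(x_i-x)]$. Define

$$\Lambda(x)=\sum_i|u_i(x)|,\qquad \Lambda=\max_{x\in\Omega}\Lambda(x),\qquad r_x=G_x-\sum_iu_i(x)G_{x_i}.$$

**Proposition 1.** *For $x\in\mathbb R^n$, the largest value of $\|s^*(x)-f(x)\|_{\mathcal Y}$ allowed by Assumption 1 is*

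$$\operatorname{err}(x)=\Gamma\|r_x\|_H+\bar\delta\Lambda(x).$$

*Proof.* For a unit vector $y$, the function $f_y=\langle y,f(\cdot)\rangle_{\mathcal Y}$ has norm at most $\Gamma$, and

$$\langle y,f(x)-s^*(x)\rangle_{\mathcal Y}=\langle r_x,f_y\rangle_H-\sum_iu_i(x)\langle y,\delta_i\rangle_{\mathcal Y}.$$

This gives the upper bound. It is attained by taking $f$ proportional to $r_xy$ and $\delta_i=-\bar\delta\operatorname{sign}(u_i(x))y$. ∎

**Remark 1.** For any kernel $G(x-z)T$ with $T$ positive and invertible, the noise term $\nabla$ of [3, Theorem 1] equals $\bar\delta\Lambda(x)$ at $\lambda=0$, because $T$ cancels.

The *resolution* of the estimator is

$$h=\max\{C_0h_X,\ (\lambda h_X^n)^{1/(2k)}\}, \tag{2}$$

with $C_0$ from Lemma 1(a). We speak of the *interpolating regime* if the first term attains the maximum, and of the *smoothing regime* otherwise.

### D. Homogeneous Solutions

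For a function $\phi$ on the unit sphere $\mathbb S$ and $\eta\in\mathbb C$,

$$(-\Delta)^k\big(|z|^{\nu+\eta}\phi\big)=|z|^{\nu+\eta-2k}A(\eta)\phi ,$$

where $A(\eta)$ multiplies spherical harmonics of degree $\ell$ by

$$\prod_{j=0}^{k-1}\big((\ell-\nu+2j)^2-\eta^2\big). \tag{3}$$

This follows by iterating $-\Delta(|z|^\mu\phi_\ell)=(\ell-\mu)(\ell+\mu+n-2)|z|^{\mu-2}\phi_\ell$. If $\phi$ also depends on $t=\log|z|$, then $A(\eta)$ is replaced by $A(\eta+\partial_t)$.

For $0\le\theta<\pi/2$, let $\mathcal C_\theta=\{z:z_n\ge|z|\cos\theta\}$. Let $V_\theta$ be the closure in complex $H^k(\mathbb S)$ of the smooth functions supported off $\mathcal C_\theta$. For $\theta>0$, it consists of all $H^k$ functions that vanish on $\mathcal C_\theta\cap\mathbb S$.

## III. Upper Bounds on the Noise Amplification

In this section $h\le h_0$, for a sufficiently small constant $h_0$.

### A. Local Energy Estimates

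For $\lambda>0$, put $\mathcal V=H$ and

$$E_U(v)=\sum_{j=0}^k\binom kj\|D^jv\|_{2,U}^2+\lambda^{-1}\sum_{x_i\in U}v(x_i)^2 .$$

For $\lambda=0$, put $\mathcal V=\{v\in H:v|_X=0\}$ and omit the last sum. We write $E=E_{\mathbb R^n}$ and use the same symbols for the bilinear forms. Call $v\in\mathcal V$ *free in $U$* if $E(v,\psi)=0$ for all $\psi\in\mathcal V$ compactly supported in $U$.

The definition of $u(x)$ gives $r_x(x_i)=\lambda u_i(x)$. Hence $r_x\in\mathcal V$ and

$$E(r_x,\psi)=\psi(x)\qquad(\psi\in\mathcal V). \tag{4}$$

In particular, $r_x$ is free away from $x$. The first lemma collects standard sampling and Caccioppoli inequalities in the form we need.

**Lemma 1.** *There is $C_0\ge2$ such that the following hold for $B=B(z,R)$ with $R\le1$.*

*(a) If $z\in\Omega$, $R\ge C_0h_X$, and $P$ is a polynomial of degree less than $2k$, then*
$$\|P\|_{\infty,B}\le C(h_X/R)^n\sum_{x_i\in B}|P(x_i)|.$$

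*(b) If $z\in\Omega$, $R\ge h$, and $v\in\mathcal V$, then*
$$R^{-2\nu}\|v\|_{\infty,B}^2+N_{R,B}(v)\le CE_B(v).$$

*(c) If $v$ is free in $B(z,2R)$, then*
$$E_B(v)+N_{R,B}(v)\le CR^{-2\nu}\|v\|_{\infty,B(z,2R)}^2.$$

*Proof.* (a) The set $\Omega\cap B(z,R/2)$ has measure at least $cR^n$, so the integral of $|P|$ over it is at least $cR^n\|P\|_{\infty,B}$. Each of its points is within $h_X$ of an input in $B$. The integral is therefore at most

$$Ch_X^n\sum_{x_i\in B}|P(x_i)|+Ch_XR^{n-1}\|P\|_{\infty,B}.$$

For large $C_0$ the last term can be absorbed.

(b) The Bramble–Hilbert lemma gives a polynomial $P$ of degree less than $k$ for which the left side, evaluated at $v-P$, is at most $C\|D^kv\|_{2,B}^2$. The ball contains at most $C(R/h_X)^n$ inputs. By (a), Cauchy–Schwarz, and $\lambda h_X^n\le R^{2k}$,

$$\|P\|_{\infty,B}^2\le C\|v-P\|_{\infty,B}^2+C(h_X/R)^n\sum_{x_i\in B}v(x_i)^2\le CR^{2\nu}E_B(v).$$

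Equivalence of norms on polynomials completes this part.

(c) Take a cutoff $\chi$ at scale $R$, equal to one on $B$ and supported in $B(z,2R)$. Put $I_j=R^{2(j-k)}\int\chi^{2j}|D^jv|^2$. Testing with $\chi^{2k}v$ gives

$$I_k+\lambda^{-1}\sum_i\chi(x_i)^{2k}v(x_i)^2\le C\sum_{j<k}I_j,$$

without the point sum if $\lambda=0$. Integration by parts gives $I_j\le C(I_{j-1}I_{j+1})^{1/2}+CI_{j-1}$ for $0<j<k$. Thus $\sum_{j<k}I_j\le\epsilon I_k+C_\epsilon I_0$ for every $\epsilon>0$, and the claim follows. ∎

Let $\chi$ be a cutoff at scale $h$, and suppose that $S=\operatorname{supp}D\chi\cap\operatorname{supp}v$ lies in $\Omega$. The product rule and Lemma 1(b), summed over a cover of $S$ with bounded overlap, give

$$|E(\chi v)-E(v,\chi^2v)|\le CN_{h,S}(v)\le CE_{S^h}(v). \tag{5}$$

This yields interior decay by the argument of [13], [7].

**Lemma 2.** *If $d\ge h$ and $v$ is free in $B(z,d)\subset\Omega$, then $E_{B(z,h)}(v)\le Ce^{-cd/h}E_{B(z,d)}(v)$.*

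*Proof.* Put $e(t)=E_{B(z,t)}(v)$. For $t+3h\le d$, apply (5) with $\chi=1$ on $B(z,t+h)$ and support in $B(z,t+2h)$. This gives $e(t)\le C(e(t+3h)-e(t))$, that is, $e(t)\le\frac C{C+1}e(t+3h)$. Now iterate. ∎

### B. Estimates at the Boundary

Outside $\Omega$ there are no data, so Lemma 2 does not apply. The next lemma shows that only a fraction $h/R$ of the energy of a free function reaches the data. It adapts the translation method of [14].

**Lemma 3.** *There is $R_0>0$ such that, if $z\in\Omega$, $h\le R\le R_0$, and $v$ is free in $B(z,3R)$, then*

$$E_{\Omega^h\cap B(z,R)}(v)\le C\frac hR\,E_{B(z,3R)}(v).$$

*Proof.* We may assume that $h/R$ is small and that $E_{B(z,3R)}(v)=1$. After a rotation, $\Omega$ agrees in $B(z,4R)$ with a closed Lipschitz epigraph $\Pi$ in the direction $e_n$. If the ball lies in $\Omega$, take a half-space containing it. Put $\Pi_t=\Pi+te_n$, and fix $b$ such that $\Pi_{t+bh}$ has distance at least $h$ from the complement of $\Pi_t$.

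Let $w=\varphi v$, where $\varphi$ is a cutoff at scale $R$, equal to one on $B(z,R)$ and supported in $B(z,2R)$. Lemma 1(b) gives $E(w)\le C$. Since $v$ is free,

$$E(w,\psi)=E(\varphi v,\psi)-E(v,\varphi\psi).$$

On the right, the point terms cancel, as do the terms with no derivative on $\varphi$. Integrate by parts once in each remaining term that contains $D^k\psi$. Lemma 1(b) and the Poincaré inequality then give

$$|E(w,\psi)|\le CR^{-1}\|D^{k-1}\psi\|_{2,\mathbb R^n} \tag{6}$$

for all $\psi\in\mathcal V$ supported in $B(z,3R)$.

Put $J=E_{\Pi^h}(w)$ and fix a positive integer $M$. One of the disjoint slabs $\Pi_{5lbh}\setminus\Pi_{5(l+1)bh}$, $0\le l<M$, carries energy at most $J/M$. For that $l$, take a cutoff $\chi$ at scale $h$ that vanishes off $\Pi_{(5l+1)bh}$ and equals one on $\Pi_{(5l+4)bh}$. Lemma 1(b) gives $\|D^{k-1}(\chi^2w)\|_{2,\mathbb R^n}\le Ch$. By (5) and (6),

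$$E(\chi w)\le CJ/M+Ch/R. \tag{7}$$

Now put $w_1=(1-\chi)w$ and $w_2=w_1(\cdot+te_n)$, with $t=(5M+1)bh\le R$. Then $w_2$ is supported in $B(z,3R)$ and vanishes on $\Pi^h$, hence on $X$. Therefore $w_2\in\mathcal V$ and $E(w_2)=\|w_1\|_H^2\le E(w_1)\le C$. Also $\|D^{k-1}(w_2-w_1)\|_{2,\mathbb R^n}\le Ct$. Using (6) and (7),

$$\begin{aligned}J\le E(w_2-w)&=E(w_1-w)+E(w_2)-E(w_1)-2E(w,w_2-w_1)\\&\le CJ/M+CMh/R .\end{aligned}$$

The constant $C$ does not depend on $M$, so choosing $M\ge2C$ proves the claim. ∎

**Lemma 4.** *If $x\in\Omega$, $h\le R\le R_0$, and $v$ is free in $B(x,R)$, then*

$$|v(x)|\le Ch^\nu(h/R)^\eta E(v)^{1/2} \tag{8}$$

*with $\eta=1/2$. If $n=3$ or $\partial\Omega$ is $C^1$, then (8) also holds with some $\eta>(n-2)/2$.*

*Proof.* The first claim follows from Lemma 1(b) on $B(x,h)$ and Lemma 3. For the second we use the compactness method of [15].

*Reduction to a limit problem.* It suffices to find $\sigma\in(0,1/8)$ and $M$ such that

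$$\|v\|_{\infty,B(x,\sigma\rho)}\le\sigma^{\nu+\eta}\|v\|_{\infty,B(x,\rho)} \tag{9}$$

whenever $Mh\le\rho\le1/M$ and $v$ is free in $B(x,\rho)$. Iteration and Lemma 1(b) then give (8).

Suppose that (9) fails along a sequence with $M\to\infty$. Rescale each ball to $B_1$ and normalize the supremum to one. By Lemma 1(c), a subsequence converges on $B_{1/2}$, uniformly and weakly in $H^k$, to a function $w$ with

$$\|w\|_{H^k(B_{1/2})}\le C,\qquad\|w\|_{\infty,B_\sigma}\ge\sigma^{\nu+\eta}.$$

Along a further subsequence, the rescaled domains converge in $B_1$ to a Lipschitz epigraph $\Pi$ containing $0$. Lemma 1(b) at radius $h$ shows that $w=0$ on $\Pi$, since $h/\rho\to0$. Off $\Pi$, the function $w$ is polyharmonic, since $\rho\to0$.

We will show that, for some $\eta'>(n-2)/2$ and a constant $C_1$ independent of $\sigma$,

$$|w(y)|\le C_1|y|^{\nu+\eta'}\quad\text{on }B_{1/8}. \tag{10}$$

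Choosing $(n-2)/2<\eta<\eta'$ and $\sigma$ small then gives a contradiction.

*The $C^1$ case.* Here $\Pi$ is a half-space, and boundary regularity bounds $D^kw$ on $B_{1/4}$. Thus (10) holds with $\eta'=n/2$.

*The case $n=3$.* We use a weighted positivity property due to Mayboroda and Maz'ya [16], and include a proof. After a rotation, $p+\mathcal C_\theta\subset\Pi$ for all $p\in\Pi$, where $\theta>0$ depends only on $\Omega$.

At the argument $1/2+i\xi$, the multiplier (3) equals

$$\prod_{j=0}^{k-1}(c_j-i\xi)(c_j+1+i\xi),\qquad c_j=\ell-k+1+2j.$$

For $\xi\ne0$, its phase is $-\sum_j\int_{c_j}^{c_j+1}\xi(t^2+\xi^2)^{-1}dt$. The integers $c_j$ have the same parity, so these intervals do not overlap their mirror images about $0$. The phase is therefore less than $\pi/2$ in absolute value.

It follows that the real part of the multiplier is always nonnegative. For $\ell\ge k$ it is positive, also at $\xi=0$. It is asymptotic to $(\ell^2+\xi^2)^k$, so for $\ell\ge k$ it is at least $c(1+\ell^2+\xi^2)^k$.

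Let $\phi=\sum_\ell\phi_\ell\in V_\theta$. Then $\sum_{\ell<k}\phi_\ell=-\sum_{\ell\ge k}\phi_\ell$ on a spherical cap. Equivalence of norms on spherical polynomials bounds the $L^2(\mathbb S)$ norm of the first sum by a multiple of that of the second. Hence

$$\operatorname{Re}\langle A(\eta'+i\xi)\phi,\phi\rangle\ge c\sum_\ell(1+\ell^2+\xi^2)^k\|\phi_\ell\|_{2,\mathbb S}^2$$

for $\eta'=1/2$. Changing $\eta'$ slightly changes the multiplier by $O(|\eta'-1/2|)(1+\ell^2+\xi^2)^k$, so the inequality persists for some $\eta'>1/2$.

Apply Plancherel's theorem in $t=\log|z|$ and the Sobolev embedding on $\mathbb R\times\mathbb S$. For every real $\psi\in H$ that has compact support and vanishes on $\mathcal C_\theta$ and near $0$, we obtain

$$\sup_z|z|^{-2(\nu+\eta')}\psi(z)^2\le C\int D^k\psi\cdot D^k(|z|^{-2\eta'}\psi). \tag{11}$$

Use (11) with the origin moved to an interior point $p$ of $\Pi$ close to $0$. Take $\psi=\chi w$, where $\chi=1$ on $B_{1/4}$ and $\chi$ is supported in $B_{1/2}$. The equation for $w$ gives

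$$\int D^kw\cdot D^k(\chi^2|z-p|^{-2\eta'}w)=0.$$

The integral in (11) differs from this one only by terms supported in $\operatorname{supp}D\chi$, so it is at most $C$. Letting $p\to0$ proves (10). ∎

### C. The Lebesgue Constant

**Theorem 1.** *Let Assumption 2 hold, and let $\lambda\ge0$ and $h\le h_0$. If $n\le3$ or $\partial\Omega$ is $C^1$, then $\Lambda\le C$. On every Lipschitz domain with $n\ge4$,*

$$\Lambda\le Ch^{-(n-3)/2}.$$

*Proof.* Fix $x\in\Omega$, and let $\eta$ be an exponent for which (8) holds. By (4) and Lemma 1(b),

$$E(r_x)=r_x(x)\le Ch^{2\nu}. \tag{12}$$

For $U=\mathbb R^n\setminus B(x,R)$, define $v\in\mathcal V$ by $E(v,\psi)=E_U(r_x,\psi)$. Then $v$ is free in $B(x,R)$, and $E(v)\le E_U(r_x)=v(x)$. Lemma 4 gives

$$E_{\mathbb R^n\setminus B(x,R)}(r_x)\le Ch^{2\nu}(h/R)^{2\eta}. \tag{13}$$

By monotonicity, this holds for all $h\le R\le\operatorname{diam}\Omega$.

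Let $Z$ be a maximal $h/2$-separated subset of $\Omega$, and put $e_z=E_{B(z,h)}(r_x)$. We claim that

$$\sum_{x_i\in B(z,h/2)}|u_i(x)|\le Ch^{-\nu}e_z^{1/2}+C\,\mathbf 1_{\{|x-z|<h\}}. \tag{14}$$

In the smoothing regime, use $u_i(x)=r_x(x_i)/\lambda$, Cauchy–Schwarz, and $(h/h_X)^n/\lambda=h^{-2\nu}$. In the interpolating regime, the ball contains boundedly many inputs. For each of them, a bump $\psi$ of radius $h_X/\varrho$ at $x_i$ gives $u_i(x)=\psi(x)-\langle r_x,\psi\rangle_H$. This proves (14).

By (12) and (14), the points $z$ with $|z-x|\le16h$ contribute at most $C$ to $\Lambda(x)$. For $R=16h,32h,\dots$, let

$$Z_R=\{z\in Z:R<|z-x|\le2R\},\qquad d_z=\min\{\operatorname{dist}(z,\partial\Omega),R/8\}.$$

Lemma 2 gives

$$(1+d_z/h)^2e_z\le C(1+d_z/h)^{-n-1}E_{B(z,\max\{h,d_z\})}(r_x).$$

At any point $y$, the coefficients of the balls containing $y$ sum to at most $C\sum_z(1+|y-z|/h)^{-n-1}\le C$.

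The union of these balls lies in $\Omega^h$. It can be covered by boundedly many balls of radius $\min\{R/8,R_0\}$, centered in $\Omega$ at distance at least $3R/4$ from $x$. Lemma 3 and (13) therefore give

$$\sum_{z\in Z_R}(1+d_z/h)^2e_z\le Ch^{2\nu}(h/R)^{1+2\eta}.$$

Since the boundary is Lipschitz,

$$\sum_{z\in Z_R}(1+d_z/h)^{-2}\le C(R/h)^{n-1}.$$

Combining these two estimates with (14) and Cauchy–Schwarz,

$$\Lambda(x)\le C+C\sum_R(R/h)^{(n-2)/2-\eta}.$$

The dyadic sum is bounded if $\eta>(n-2)/2$, which Lemma 4 provides when $n\le3$ or the boundary is $C^1$. For $n\ge4$, taking $\eta=1/2$ gives the stated bound. ∎

## IV. A Matching Lower Bound

### A. Noise on the Boundary

We first bound $\Lambda(x)$ from below through one auxiliary function. The kernel estimate in the proof is in the spirit of [17], [18].

Let $\Sigma$ be a relatively open $C^\infty$ piece of $\partial\Omega$. Let $g\in C_c^\infty(\mathbb R^n)$ have support meeting $\partial\Omega$ only in $\Sigma$, and suppose that $D^jg=0$ on $\Sigma$ for $j\le k-2$. Define $v\in\mathcal V$ by

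$$E(v,\psi)=\int_{\Omega^c}\psi\,Lg\qquad(\psi\in\mathcal V). \tag{15}$$

**Lemma 5.** *For small $h$ and all $x\in\mathbb R^n$,*

$$|v(x)-\mathbf 1_{\Omega^c}(x)g(x)|\le C_gh^{k-1}(1+\Lambda(x)).$$

*Proof.* The function $\Psi(y)=h^{-2\nu}G(hy)$ satisfies (1). Subtract its Taylor polynomial $P$ of degree $2k-1$ at a point of $\mathbb S$, and integrate (1) along the sphere and then along rays. On $B_4$ this gives $|D^j(\Psi-P)(y)|\le C(1+|y|^{2\nu-j})$, with an extra logarithm if $j=2\nu$. Since $k\ge2$,

$$|\Psi-P|\le C,\qquad|D^j(\Psi-P)(y)|\le C|y|^{3/2-n}\quad(j\le k). \tag{16}$$

The last bound is uniformly integrable over smooth hypersurfaces.

The boundary terms in Green's formula for $L$ contain at most $2k-1$ derivatives. In a nonzero term, at least $k-1$ of them fall on $g$. Hence there are bounded functions $b_\alpha$, supported in $\Sigma'=\Sigma\cap\operatorname{supp}g$, such that

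$$\int_{\Omega^c}G_z\,Lg=\mathbf 1_{\Omega^c}(z)g(z)+\sum_{|\alpha|\le k}\int_\Sigma b_\alpha\,\partial^\alpha G_z .$$

This holds for $z\notin\Sigma'$, and then for all $z$ by continuity and (16). By (4) and (15), $v(x)=\int_{\Omega^c}r_x\,Lg$. It therefore suffices to prove

$$\sum_{j\le k}\|D^jr_x\|_{1,\Sigma'}\le Ch^{k-1}(1+\Lambda(x)). \tag{17}$$

Cover $\Sigma'$ by balls $U_l=B(p_l,h)$ with $h$-separated centers in $\Sigma'$. Define the seminorms

$$[\psi]_l=\inf_{\deg P<2k}\Big\{h^{n-1}\|\psi-P\|_{\infty,U_l}+\sum_{j\le k}h^j\|D^j(\psi-P)\|_{1,\Sigma'\cap U_l}\Big\}.$$

Use (16) if $|z-p_l|\le2h$, and Taylor's formula with (1) otherwise. In both cases,

$$[G_z]_l\le Ch^{2k-1}(1+|z-p_l|/h)^{-n}.$$

The centers lie on a hypersurface, so $\sum_l[G_z]_l\le Ch^{2k-1}$. Hence $\sum_l[r_x]_l\le Ch^{2k-1}(1+\Lambda(x))$.

Apply Lemma 1(a) to a minimizing polynomial for $[r_x]_l$, and use $r_x(x_i)=\lambda u_i(x)$. This gives

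$$\sum_{j\le k}h^j\|D^jr_x\|_{1,\Sigma'\cap U_l}\le C[r_x]_l+Ch^{-1}\lambda h_X^n\sum_{x_i\in U_l}|u_i(x)|.$$

Since $\lambda h_X^n\le h^{2k}$, summing over $l$ and dividing by $h^k$ proves (17). ∎

### B. Singular Solutions Outside a Thin Cone

Singular solutions of the following kind are classical [10], [11]. We give a proof because we also need the normal derivative of order $k$ to be nonzero. Write $\mathcal O=\mathbb R^n\setminus\mathcal C_\theta$.

**Lemma 6.** *Let $0<a<1/2$. For all sufficiently small $\theta>0$, the following hold.*

*(a) There are $\eta\in\mathbb C$ with $|\eta-1/2|\le a$ and a polyharmonic function $\zeta$ on $\mathcal O$, homogeneous of degree $\nu-\eta$ and smooth on $\overline{\mathcal O}\setminus\{0\}$. On $\partial\mathcal O\setminus\{0\}$, its derivatives of order less than $k$ vanish, and $\partial_{\mathbf n}^k\zeta\not\equiv0$.*

*(b) Let $\beta\in\mathbb R$ lie outside a certain countable set. If $w\in H^k_{\rm loc}(\mathbb R^n)$ vanishes on $\mathcal C_\theta$, is polyharmonic on $\mathcal O$, and satisfies $N_{\rho,B_\rho}(w)\le C\rho^{2(\beta-\nu)}$ for all $\rho>0$, then $w=0$.*

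*Proof.* Give $H^k(\mathbb S)$ the inner product defined by $(1-\Delta_{\mathbb S})^k$, and let $\pi_\theta$ be the orthogonal projection onto $V_\theta$. The operator $Q(\eta)=(1-\Delta_{\mathbb S})^{-k}A(\eta)-I$ is compact and polynomial in $\eta$. Put

$$T_\theta(\eta)=I+\pi_\theta Q(\eta)\pi_\theta .$$

Its kernel consists of the $\phi\in V_\theta$ with $A(\eta)\phi=0$ off $\mathcal C_\theta$. At $\eta=i$ the multiplier (3) is positive, so $T_\theta(i)$ is invertible. By the analytic Fredholm theorem, $T_\theta$ is invertible outside a discrete set, for each $\theta\ge0$.

*Part (b).* For all but countably many $\beta$, $T_\theta$ is invertible on the line $\operatorname{Re}\eta=\beta-\nu$. The function $W(t)=e^{-\beta t}w(e^t\,\cdot)$ takes values in $V_\theta$ and is bounded in $L^2$ on unit intervals, so it is tempered. Its Fourier transform satisfies $T_\theta(\beta-\nu+i\xi)\widehat W=0$. The inverse of $T_\theta$ is smooth along the line, so $W=0$.

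*A solution outside a ray.* We claim that $w_0=(|z|-z_n)^{\nu+1/2}$ is polyharmonic off $\mathcal C_0$. Fix $k$ and use cylindrical coordinates. At each fixed point off the axis, $\Delta^kw_0/w_0$ is a polynomial in $n$. It is therefore enough to prove the claim for all integers $n>2k+1$.

For these $n$ we have $\nu<-1/2$. The substitution $t=s^2$ and the Cauchy–Schlömilch identity give

$$\begin{aligned}\int_0^\infty|z-te_n|^{2\nu}t^{-\nu-1/2}dt&=2\int_0^\infty\big((s-|z|/s)^2+2(|z|-z_n)\big)^\nu ds\\&=2\int_0^\infty\big(s^2+2(|z|-z_n)\big)^\nu ds=c\,w_0(z).\end{aligned}$$

The left side is a superposition of fundamental solutions of $\Delta^k$ with poles on the ray. This proves the claim.

Return to the given $n$, and let $\phi_0=w_0|_{\mathbb S}$. At distance $d$ from $e_n$, we have $|D^j\phi_0|\le Cd^{2\nu+1-j}$. Cutting $\phi_0$ off within distance $d$ of $e_n$ changes it by $O(d^{\nu+1/2})$ in $H^k(\mathbb S)$. Hence $\phi_0\in V_0$, and $T_0(1/2)$ is singular.

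*Passing to a thin cone.* As $\theta\to0$, $\pi_\theta\to\pi_0$ strongly. By compactness of $Q$, $T_\theta\to T_0$ in norm, locally uniformly in $\eta$. Choose a circle about $1/2$, of radius at most $a$, on which $T_0$ is invertible.

Suppose that $T_\theta$ were invertible throughout the disc for a sequence $\theta\to0$. The maximum principle would bound $T_\theta(1/2)^{-1}$ uniformly, and $T_0(1/2)$ would be invertible. Thus $T_\theta$ is singular somewhere in the disc for all small $\theta$.

*The order of vanishing.* Consider all nonzero solutions $w=|z|^{\nu+\eta}\phi$ with $\phi\in V_\theta$ and $|\eta-1/2|\le a$. They are smooth on $\overline{\mathcal O}\setminus\{0\}$. Let $q(w)\ge k$ be the lowest order of a derivative that is not identically zero on the boundary. This order is finite, since otherwise the zero extension of $w$ would be polyharmonic on $\mathbb R^n\setminus\{0\}$, hence zero by analyticity.

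Choose $w$ with $q(w)$ minimal, and suppose that $q(w)>k$. Some derivative $\partial_lw=|z|^{\nu+\eta-1}\phi'$ then has order $q(w)-1\ge k$, so $\phi'\in V_\theta$. Since $A$ is even in $\eta$, the function $|z|^{\nu+1-\eta}\phi'$ is another solution in the same class, of smaller order. This is a contradiction, so $q(w)=k$. By evenness again, $\zeta=|z|^{\nu-\eta}\phi$ proves (a). ∎

### C. Growth of the Lebesgue Constant

**Theorem 2.** *Let $n\ge4$ and $0<\kappa<(n-3)/2$. For every sufficiently small $\theta>0$, the convex set $\Omega=\mathcal C_\theta\cap\overline{B_1}$ has the following property. There is $h_0>0$ such that*

$$\Lambda\ge h^{-\kappa}$$

*for every $X$ satisfying Assumption 2 and every $\lambda\ge0$ with $h\le h_0$.*

The idea of the proof is as follows. If $\Lambda$ were small, Lemma 5 would make $v$ small on $\Omega$. Analyticity would then force $v$ to decay quickly at the vertex from the outside as well, and the solution $\zeta$ rules this out.

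*Proof.* We have $k-1-\kappa>\nu+1/2$. Choose $a\in(0,1/2)$ with $\nu+1/2+a<k-1-\kappa$, and take $\theta,\eta,\zeta$ from Lemma 6. Choose $\beta$ as in Lemma 6(b) with

$$\nu+\tfrac12+a<\beta<k-1-\kappa.$$

By homogeneity, $\partial_{\mathbf n}^k\zeta\ne0$ at some boundary point with $|z|=4$. Let $g$ be a small bump at that point, multiplied by the $(k-1)$st power of the signed distance to $\partial\mathcal O$. We take its support in $\{3<|z|<5\}$. Only one boundary term survives in Green's formula, and

$$\int_{\mathcal O}\zeta\,(-\Delta)^kg=\pm\int_{\partial\mathcal O}\partial_{\mathbf n}^k\zeta\ \partial_{\mathbf n}^{k-1}g\ne0. \tag{18}$$

*Step 1: Dilation.* Suppose that there are pairs $(X_j,\lambda_j)$ with $h_j\to0$ and $\Lambda_j<h_j^{-\kappa}$. Define $\gamma\in(0,1)$ by $(1-\gamma)(k-1-\beta)=\kappa$, put $\epsilon_j=h_j^\gamma$, and dilate space by $1/\epsilon_j$. This replaces $L$, $G$, $\lambda_j$, and $h_j$ by

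$$(\epsilon_j^2-\Delta)^k,\qquad\epsilon_j^{-2\nu}G(\epsilon_j\,\cdot),\qquad\epsilon_j^{-2\nu}\lambda_j,\qquad h_j^{1-\gamma},$$

and leaves the weights unchanged. From now on all symbols refer to the dilated problem, so $h_j\to0$ and $\Lambda_j\le h_j^{\beta+1-k}$.

Lemma 1 now holds for radii up to $1/\epsilon_j$, with the same constants. Lemma 5 holds uniformly in $j$, because its proof uses only Lemma 1(a), the scale-invariant bound (1), and bounds on the coefficients of $L$. The solutions $v_j$ of (15) therefore satisfy

$$|v_j|\le Ch_j^\beta\quad\text{on }\mathcal C_\theta\cap B_{1/\epsilon_j}. \tag{19}$$

They are free in $B_3$. Lemma 1(b) on $B_5$ gives $E(v_j)\le C$ and $\|v_j\|_{\infty,B_5}\le C$.

By Lemma 1(b) again, a subsequence converges locally uniformly and weakly in $H^k_{\rm loc}$. The limit $v$ vanishes on $\mathcal C_\theta$, solves $\Delta^kv=\Delta^kg$ on $\mathcal O$, and satisfies

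$$N_{R,B_R}(v)\le C\qquad(R>0). \tag{20}$$

*Step 2: Decay at the vertex.* We claim that

$$M_j=\max_{h_j\le\rho\le1}\rho^{-\beta}\|v_j\|_{\infty,B_\rho}$$

is bounded. Otherwise $M_j\to\infty$ along a subsequence, and the maximizing radii $\rho_j$ tend to zero. Put $w_j(y)=v_j(\rho_jy)/(M_j\rho_j^\beta)$. Then

$$\|w_j\|_{\infty,B_1}=1,\qquad\|w_j\|_{\infty,B_\rho}\le\rho^\beta\quad(h_j/\rho_j\le\rho\le1/\rho_j).$$

By (19), $|w_j|\le C/M_j$ on the rescaled domain. By Lemma 1(c), a subsequence converges locally uniformly and weakly in $H^k_{\rm loc}$. The limit $w$ is nonzero, vanishes on $\mathcal C_\theta$, and is polyharmonic on $\mathcal O$. Along a further subsequence, one of three cases occurs.

1. Suppose $h_j/\rho_j\to0$. Lemma 1(c) gives $N_{\rho,B_\rho}(w)\le C\rho^{2(\beta-\nu)}$ for all $\rho>0$. Lemma 6(b) forces $w=0$.

2. Suppose $h_j/\rho_j\ge c$ in the interpolating regime. The rescaled inputs are uniformly separated, so along a subsequence they converge locally to a discrete set. On its complement, which is connected, $w$ is polyharmonic. Since $w$ vanishes on an open set, $w=0$.

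3. Suppose $h_j/\rho_j\ge c$ in the smoothing regime. On each fixed ball, for large $j$, the distribution $(\epsilon_j^2\rho_j^2-\Delta)^kw_j$ consists of point masses $-\rho_j^{2\nu}\lambda_j^{-1}w_j(x_i/\rho_j)$. Their total variation is at most
$$C\rho_j^{2\nu}\lambda_j^{-1}(\rho_j/h_{X_j})^n/M_j=C(\rho_j/h_j)^{2k}/M_j\to0.$$
Thus $w$ is polyharmonic on $\mathbb R^n$, and again $w=0$.

Each case is a contradiction, so $M_j$ is bounded. Applying Lemma 1(c) to $v_j$ and passing to the limit,

$$N_{\rho,B_\rho}(v)\le C\rho^{2(\beta-\nu)}\qquad(0<\rho\le1/2). \tag{21}$$

*Step 3: Pairing with $\zeta$.* For small $\rho$, let $\chi$ be a radial cutoff that equals one for $2\rho\le|z|\le1/\rho$ and vanishes for $|z|\le\rho$ and $|z|\ge2/\rho$. Choose it with $|D^l\chi|\le C|z|^{-l}$. Both $\chi\zeta$ and $\chi v$ belong to $H_0^k(\mathcal O)$, so

$$\int_{\mathcal O}\zeta\,(-\Delta)^kg=\int_{\mathcal O}\big(D^kv\cdot D^k(\chi\zeta)-D^k(\chi v)\cdot D^k\zeta\big).$$

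The integrand vanishes outside the two transition annuli. By homogeneity of $\zeta$, an annulus of outer radius $R$ contributes at most $CR^{-\operatorname{Re}\eta}N_{R,B_R}(v)^{1/2}$. By (20) and (21), the integral is

$$O\big(\rho^{\beta-\nu-\operatorname{Re}\eta}+\rho^{\operatorname{Re}\eta}\big).$$

Both exponents are positive. Letting $\rho\to0$ contradicts (18). ∎

**Remark 2.** On this domain, interpolation has $\Lambda\ge cm^{\kappa/n}$ for large $m$, also on regular grids. Any data bounded by one are values of a sum of bumps with $C^l$ norm $O(h^{-l})$. By the uniform boundedness principle, for every integer $0\le l<\kappa$ and every quasi-uniform sequence with $h_X\to0$, some $C^l$ function has interpolants that are unbounded on $\Omega$.

## V. Error Bounds for Vector-Valued KRR

We now translate the two theorems into prediction errors. Normalize $\Gamma=1$, let $\bar\delta$ be small, and assume that the data are dense enough that $h_X^\nu\le\bar\delta$. The error of optimally tuned KRR is

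$$\operatorname{err}^*=\inf_{\lambda\ge0}\ \max_{x\in\Omega}\operatorname{err}(x).$$

### A. Inside the Input Domain

**Corollary 1.** *If $n\le3$ or $\partial\Omega$ is $C^1$, then $\operatorname{err}^*\le C\bar\delta$. If $n\ge4$, then on every Lipschitz domain*

$$\operatorname{err}^*\le C\bar\delta^{\,p},\qquad p=\frac{2k-n}{2k-3}.$$

*For every $p'>p$ there is a convex domain on which $\operatorname{err}^*\ge c\bar\delta^{\,p'}$, however dense the inputs are.*

*Proof.* By (12), $\|r_x\|_H\le Ch^\nu$. Every resolution $h\ge C_0h_X$ is obtained from some $\lambda$. Proposition 1 and Theorem 1 give the upper bounds, with $h^\nu\asymp\bar\delta$ and $h^\nu\asymp\bar\delta^{\,p}$, respectively.

For the lower bound, put $\tilde h=\min\{h,h_0\}$. We claim that, on every Lipschitz domain,

$$\max_{x\in\Omega}\|r_x\|_H\ge c\tilde h^\nu. \tag{22}$$

Fix a large $M>C_0$. If $h_X\ge\tilde h/M$, take $x$ at distance $h_X$ from $X$, so that $B(x,\tilde h/M)$ contains no input.

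Otherwise we are in the smoothing regime, and we take any $x\in\Omega$. We have $\lambda\sum_iu_i(x)^2\le r_x(x)\le C\tilde h^{2\nu}$, by (12) or by $r_x(x)\le G(0)$. By Cauchy–Schwarz, the weights of the inputs in $B(x,\tilde h/M)$ have absolute sum at most $CM^{-n/2}\le1/2$.

In both cases, a bump $\psi$ of radius $\tilde h/M$ at $x$ satisfies $\langle r_x,\psi\rangle_H\ge1/2$. This proves (22).

On the domain of Theorem 2, the error is therefore at least $c$ if $h>h_0$. Otherwise it is at least

$$c\max\{h^\nu,\bar\delta h^{-\kappa}\}\ge c\,\bar\delta^{\,\nu/(\nu+\kappa)}.$$

The exponent tends to $p$ as $\kappa\to(n-3)/2$. ∎

For the exponential kernel in odd dimension $n\ge5$, the exponent is $p=1/(n-2)$. With five inputs, for example, optimally tuned KRR can have error close to $\bar\delta^{1/3}$. The nearest-neighbor rule has error at most $\bar\delta+o(1)$ as $h_X\to0$, so the loss is due to the estimator.

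### B. Outside the Input Domain

Outside the domain, a loss occurs even for balls and cubes.

**Corollary 2.** *Let $\Omega$ be convex, with a $C^\infty$ boundary piece. For almost every $x\notin\Omega$, there is $c_x>0$ such that $\Lambda(x)\ge c_xh^{1-k}$ for all small $h$. Consequently, if $n\ge3$ and KRR has error $O(\bar\delta)$ on $\Omega$, then as $\bar\delta\to0$,*

$$\operatorname{err}(x)\ge c_x'\,\bar\delta^{-(n-2)/(2\nu)}\to\infty .$$

*Proof.* In (15), choose $g$ with $\partial_{\mathbf n}^{k-1}g\not\equiv0$ on $\Sigma$. The functions $v$ have bounded energy and are $O(h^\nu)$ on $\Omega$ by Lemma 1(b). As $h\to0$, they therefore converge weakly and pointwise to the unique $v_0\in H_0^k(\Omega^c)$ with $Lv_0=Lg$.

The function $g-v_0$ solves $L(g-v_0)=0$ on the connected set $\Omega^c$, so it is analytic there. It is not identically zero, because $g\notin H_0^k(\Omega^c)$. Hence it is nonzero almost everywhere, and Lemma 5 gives the first claim.

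By (22), error $O(\bar\delta)$ on $\Omega$ forces $h\le C\bar\delta^{1/\nu}$. Proposition 1 then gives the second claim. ∎

## VI. Conclusion

For Matérn kernels of integer Sobolev order and quasi-uniform inputs, KRR amplifies bounded noise by at most a constant on all Lipschitz domains in dimensions two and three, and on $C^1$ domains in higher dimensions. From dimension four on, a sharp vertex causes polynomial amplification, with worst-case exponent $(n-3)/2$. No ridge parameter then restores accuracy at the noise level. None of the bounds depends on the output dimension.

Two cases are not settled here. The first is non-integer Sobolev order, which includes half-integer $\nu$ in even dimension. The second is the behavior inside a specific polytope, such as the cube, when $n\ge4$.
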